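# Bandit Multiclass Classification with a Pairwise Margin

Claude

*Autonomous unpublished manuscript*

## 1 Error Bounds under a Pairwise Margin

Assumption 2 of the note [1] defines the margin of linearly separable data as the distance between differently labeled points. This is weaker than the usual *score margin*, because points may lie arbitrarily close to a decision boundary. We ask what bandit feedback costs under this assumption. For fixed dimension $d\ge3$ and a fixed number of classes, it costs asymptotically nothing: the leading constant is the same as with full information. We also find the optimal order of the error for every number of classes, up to a squared logarithm in one term.

At round $t$ the learner sees $x_t$ in the unit ball $B^d\subset\mathbb R^d$ and makes a possibly random prediction $\tilde y_t\in[K]$. It then observes $y_t$ (full information) or only $\mathbf 1[\tilde y_t=y_t]$ (bandit feedback). It knows $K$, $d$ and $\gamma$.

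**Assumption 1** (pairwise margin)**.** *The adversary fixes $W\in\mathbb R^{K\times d}$ and then chooses the examples adaptively. They satisfy $(Wx_t)_{y_t}>(Wx_t)_j$ for all $j\ne y_t$, and $\|x_s-x_t\|\ge\gamma$ whenever $y_s\ne y_t$.*

**Definition 1** (ignorant learner [1, 2])**.** *A bandit learner is ignorant if its prediction probabilities $p_t(\cdot)$ depend only on the sequence of examples that it has predicted correctly.*

Let $M_{\rm full}\le M_{\rm band}\le M_{\rm ign}$ be the minimax expected numbers of errors, over an unbounded horizon, of full-information, bandit and ignorant learners. A set is *$\gamma$-separated* if its pairwise distances are at least $\gamma$. Let $P=\Theta(\gamma^{1-d})$ be the largest size of a $\gamma$-separated subset of $B^{d-1}$. Hidden constants may always depend on $d$.

**Theorem 1.** *Fix $K\ge2$ and $d\ge3$. Under Assumption 1, as $\gamma\to0$,*
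$$M_{\rm full}=\Big(\frac K4+o(1)\Big)P,\qquad M_{\rm band}=\Big(\frac K4+o(1)\Big)P,\qquad M_{\rm ign}=\Big(\frac K2+o(1)\Big)P .$$

**Theorem 2.** *Fix $d\ge3$ and let $A=\min\{K\gamma^{1-d},\gamma^{-d}\}$. Under Assumption 1, uniformly over $K\ge2$ and $\gamma\le\frac12$, we have $M_{\rm full}=\Theta(A)$ and*
$$M_{\rm band}=\Omega\big(A+K\gamma^{2-d}+K\min\{K,\gamma^{-d}\}\big),$$
$$M_{\rm band}\le M_{\rm ign}=O\big(A+K\gamma^{2-d}+K\min\{K\ln^2\tfrac1\gamma,\gamma^{-d}\}\big).$$

For $d\ge5$, the bandit error therefore grows linearly in $K$ up to $K=1/\gamma$, and then stays at $\Theta(\gamma^{-d})$ up to $K=1/\gamma^2$. In these dimensions the ratio $M_{\rm band}/M_{\rm full}$ is bounded if and only if $K=O(\gamma^{-2})$.

We use two standard facts.

* **(F1)** For a convex subset of $[-2,2]^n$ and $s=O(1)$, the $s$-neighborhood of its boundary has volume $O(s)$. A $\gamma$-separated subset of $B^d$ thus has $O(\gamma^{-d})$ points, of which $O((s+\gamma)\gamma^{-d})$ lie within $s$ of the boundary of a given convex set.
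* **(F2)** There is $\delta_n>0$ such that the largest $\gamma$-separated subset of a convex body $F\subset\mathbb R^n$ has $(\delta_n\mathrm{vol}(F)+o(1))\gamma^{-n}$ points [3]. The upper estimate is uniform over convex $F\subset B^n$. To see this, cover $F$ by grid cubes of side $\sqrt\gamma$, whose total volume is $\mathrm{vol}(F)+O(\sqrt\gamma)$, and apply the estimate to one cube.

**Discussion.** The best earlier upper bound that we know to apply under Assumption 1 is $O(K\gamma^{-d})$, from the nearest-neighbor algorithm of Beygelzimer et al. [2]. For ignorant learners, the note [1] aims at a lower bound of order $\gamma^{-d/2}$. Theorem 1 shows that under its pairwise assumption the exponent is $d-1$ for all learners, and that ignoring errors costs a factor of two.

For general hypothesis classes, bandit feedback costs a factor $\tilde O(K)$. This is nearly tight for high-dimensional linear classifiers with a score margin [4]. Guruganesh et al. [5] also drop the score margin, but they use full information and charge an error by a distance, so errors near a boundary are cheap.

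## 2 Lower Bounds: Binary Search along the Boundaries

The first construction runs the usual binary-search adversary for thresholds [6] on $K$ boundaries, placing each query at a new location. Assume $2\le K\le1/\gamma$, and read class indices modulo $K$.

**Algorithm 1:** Adversary for $K$ sectors

1. Let $G$ be a largest $\gamma$-separated subset of $\{(r,z)\in B^{d-1}:r\ge K\gamma/2\}$, where $r\in\mathbb R$.
2. Let $I_j=\big(2j\pi/K,(2j+1)\pi/K\big)$ for $j\in[K]$.
3. **for** each $j\in[K]$ and each $(r,z)\in G$ **do**
   * Let $\varphi$ be the midpoint of $I_j$, and use the point $(r\cos\varphi,r\sin\varphi,z)$.
   * Either label it $j$ and keep the upper half of $I_j$, or label it $j+1$ and keep the lower half.
   * If $K=2$, reset the other interval to $I_j+\pi$ modulo $2\pi$.

**Lemma 3.** *For $2\le K\le 1/\gamma$, we have $M_{\rm full}\ge K|G|/2$ and $M_{\rm ign}\ge K|G|$.*

*Proof.* We first check Assumption 1. Two points from the same $j$ are at least as far apart as their $(r,z)$ coordinates. Two points from different $j$ differ in angle by at least $\pi/K$, so their distance is at least $K\gamma\sin\frac{\pi}{2K}\ge\gamma$.

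Pick $\theta_j$ in the final open interval $I_j$. Class $j$ lies in the open sector between $\theta_{j-1}$ and $\theta_j$. For $K\ge3$ each sector has angle less than $\pi$. The sectors are then the normal cones of the polygon that touches the unit circle at the angles $\theta_j$, and we take its vertices, padded with zeros, as the rows of $W$. For $K=2$, take $\theta_2=\theta_1+\pi$, so that the sectors are halfspaces.

If the labels are chosen by fair coins, every learner errs on each point with probability at least $\frac12$. This gives the first bound.

Against an ignorant learner, choose whichever of the two labels has probability at most $\frac12$, and repeat the point until the prediction is correct. This costs at least one expected error per point. The sequence of correct examples does not depend on the learner's coins, so $W$ can be fixed in advance. □

For fixed $K$, (F2) gives $|G|=(\frac12+o(1))P$, which proves the lower bounds of Theorem 1. For every $K\le1/\gamma$ we have $|G|=\Omega(\gamma^{1-d})$. For larger $K$, use $\lfloor1/\gamma\rfloor$ classes and set the other rows to zero. Hence $M_{\rm full}=\Omega(A)$.

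**Lemma 4.** $M_{\rm band}=\Omega\big(K\gamma^{2-d}+K\min\{K,\gamma^{-d}\}\big)$.

*Proof.* Suppose a point is shown $K$ times and its label is uniform over $k$ values given the past. The learner succeeds within $i$ attempts with probability at most $i/k$, so it makes at least $(k-1)/2$ expected errors. Every point below is shown $K$ times.

For the first term, write $x=(a,z)\in\mathbb R^2\times\mathbb R^{d-2}$, and let $u_j\in\mathbb R^2$ be the unit vector at angle $2\pi j/K$. Take $\gamma$-separated points $z_1,\dots,z_n$ within $\frac14$ of $\mathbf e_1/2$, with $n=\Omega(\gamma^{2-d})$. Draw independent uniform labels $y_1,\dots,y_n$. For a small $\tau>0$, put
$$o_i=\sum_{k<i}\tau^ku_{y_k},\qquad x_i=(-z_{i,1}o_i,\;z_i),\qquad (Wx)_j=\langle u_j,\;a+\langle\mathbf e_1,z\rangle o_{n+1}\rangle .$$
Then $(Wx_i)_j=z_{i,1}\tau^i\big(\langle u_j,u_{y_i}\rangle+O(\tau)\big)$. So Assumption 1 holds when $\tau$ is small enough in terms of $K$. Since $x_i$ depends only on earlier labels, each point costs at least $(K-1)/2$.

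For the second term, take a $\gamma$-separated set of $m=\Theta(\min\{K,\gamma^{-d}\})$ nonzero points with distinct directions, where $m\le K/2$. Label them by a uniformly random injection into $[K]$. Let row $y_i$ of $W$ be $x_i/\|x_i\|$, and let the other rows be zero. Each point costs at least $(K-m)/2\ge K/4$. □

**Discussion.** The score margins in Algorithm 1 are exponentially small. For fixed $K$ this is unavoidable, since a score margin $\mu$ allows $O(K^2d\ln(d/\mu))$ errors [7].

## 3 Soft Cone Algorithm

In this section $K$ is fixed, and we prove the upper bounds of Theorem 1. The Cone Algorithm of [1] predicts a class whenever $x_t$ is close to the conic hull of its known points. Under Assumption 1 that prediction can be wrong. We instead weight each class by its inverse distance, in the spirit of the inverse-gap weights of Abe and Long [8].

**Algorithm 2:** Soft Cone

1. **Parameter:** $\rho=\gamma^{6/5}$. **Initialize:** $\mathcal S_1=\dots=\mathcal S_K=\emptyset$.
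2. **for** $t=1,2,\dots$ **do**
   * If a stored point is at distance less than $\gamma$ from $x_t$, predict its label and end the round.
   * Let $s_j$ be the distance from $x_t$ to the conic hull of $\mathcal S_j$, with $s_j=1$ if $\mathcal S_j=\emptyset$.
   * Draw $\tilde y_t=j$ with probability proportional to $\lambda_j=\min\{1,\rho/s_j\}$.
   * If $\tilde y_t=y_t$, store $x_t$ in $\mathcal S_{y_t}$.

This algorithm is ignorant. It takes polynomial time per round, since each $s_j$ is given by a nonnegative least-squares problem.

The *version with memory* makes two changes.

* It replaces $x_t$ by the oldest *center* at distance less than $\gamma$. If there is none, $x_t$ becomes a new center. By Assumption 1, the center has the same label as $x_t$.
* It sets $\lambda_j=0$ for every label that has already failed at that center.

Let $\mathbb E_t$ condition on the past and on $(x_t,y_t)$. If the prediction is correct with conditional probability $p>0$, then
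$$\mathbb E_t\,\mathbf 1[\tilde y_t\ne y_t]=\mathbb E_t\big[\mathbf 1[\tilde y_t=y_t]\,(1/p-1)\big].\tag{1}$$
We can therefore charge errors to the stored points. The next lemma shows that few of them are far from their own cone. Its proof adapts the device, due to Dudley [9], of viewing a convex set from a fixed distance.

**Lemma 5.** *Let $\mathcal C_0\subset\dots\subset\mathcal C_m$ be closed convex cones. Suppose that for each $k\ge1$, some $x\in\mathcal C_k\cap B^d$ has $\mathrm{dist}(x,\mathcal C_{k-1})\ge s$. Then $m=O(s^{-d/2})$.*

*Proof.* Let $\Phi_k=\int_{5B^d}\mathrm{dist}(z,\mathcal C_k)\,dz$. Then $\Phi_0=O(1)$, and the integrand is nonincreasing in $k$.

Fix $k$, rescale $x$ to unit length, and let $\sigma\in[s,1]$ be its distance to $\mathcal C_{k-1}$. Some unit vector $u$ satisfies $\langle u,x\rangle=\sigma$ and $\langle u,\cdot\rangle\le0$ on $\mathcal C_{k-1}$. Write $u=\sigma x+\sqrt{1-\sigma^2}\,v$ with a unit vector $v\perp x$. Consider the points $z=ax+bv+w$ with $a\in[3,4]$, $b\in[1,2]$, $w\perp x,v$ and $\|w\|^2\le\sigma$. They satisfy
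$$\mathrm{dist}(z,\mathcal C_{k-1})\ge\langle u,z\rangle\ge b+3\sigma-2\sigma^2\ge b+\sigma,\qquad \mathrm{dist}(z,\mathcal C_k)\le\|bv+w\|\le b+\frac\sigma2 .$$
These points lie in $5B^d$ and fill volume $\Omega(\sigma^{(d-2)/2})$. Thus $\Phi_{k-1}-\Phi_k=\Omega(s^{d/2})$. □

Let $D_j=\{x:(Wx)_j>(Wx)_k\ \forall k\ne j\}$. These are disjoint open polyhedral cones. Put $\sigma_j(x)=\mathrm{dist}(x,D_j)$, with $\sigma_j=1$ if $D_j=\emptyset$. The distances in the algorithm always satisfy $\sigma_j\le s_j\le1$.

**Lemma 6.** *Let $\kappa=\gamma^{11/10}$, and let $X\subset B^d\cap\bigcup_jD_j$ be $\gamma$-separated. Write $y(x)$ for the class of $x$. Uniformly in $W$ and $X$,*
$$\sum_{x\in X}\sum_{j\ne y(x)}\mathbf 1[\sigma_j(x)<\kappa]\le\Big(\frac K2+o(1)\Big)P,\qquad \sum_{x\in X}\ \sum_{j:\,\sigma_j(x)\ge\kappa}\frac{\rho}{\sigma_j(x)}=o(P).$$

*Proof.* Choose $R=O(\kappa)$ so that any halfspace within $\kappa$ of a point $x$ contains more than a third of the open ball $B(x,R)$. Suppose $m\ge2$ classes have $\sigma_j(x)<\kappa$. Each of them meets this ball without containing it, so each has a facet meeting it.

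A class with exactly one such facet coincides with a halfspace inside the ball, and occupies more than a third of it. At most two classes can do this. Hence at least $2m-2$ pairs (class, facet of that class) meet the ball. The first sum is therefore at most
$$\frac12\sum_j\ \sum_{F\text{ facet of }D_j}\#\{x\in X:\mathrm{dist}(x,F)<R\}.$$

Let $\alpha_F=\mathrm{vol}_{d-1}(F\cap B^d)/\mathrm{vol}(B^{d-1})$. Projecting the counted points onto $F$ gives a $(\gamma-2R)$-separated subset of $F\cap B^d$. Since $R=o(\gamma)$, (F2) bounds their number by $(\alpha_F+o(1))P$.

It remains to see that $\sum_F\alpha_F\le1$ for each cone, which is Crofton's argument. A uniformly random great circle meets the hyperplane of $F$ in a uniform antipodal pair, so it meets $F$ in $2\alpha_F$ points on average. By convexity, it almost surely meets the facets of one cone at most twice in total. This proves the first bound.

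For the second bound, (F1) shows that $O((s+\gamma)\gamma^{-d})$ points have $\sigma_j\in[s,2s)$. Summing over $s=\kappa,2\kappa,4\kappa,\ldots$ gives
$$O\Big(\rho\gamma^{-d}\ln\tfrac1\gamma+\frac\rho\kappa\gamma^{1-d}\Big)=o(P).\qquad\square$$

*Proof of Theorem 1.* Rounds settled by a stored point cause no error. Call any other round *far* if $s_{y_t}>\rho$, and *near* otherwise.

In either version, a far round has $1/p-1\le Ks_{y_t}/\rho$. By Lemma 5, $O(s^{-d/2})$ points are stored with $s_{y_t}\ge s$. By (1), the expected number of errors in far rounds is
$$O\Big(\sum_{i\ge0}2^i(2^i\rho)^{-d/2}\Big)=O(\gamma^{-3d/5})=o(P).$$
Both equalities use $d\ge3$.

In a near round $\lambda_{y_t}=1$. For the ignorant version this gives $1/p-1\le\sum_{j\ne y_t}\min\{1,\rho/\sigma_j(x_t)\}$. The stored points are $\gamma$-separated, so (1) and Lemma 6 bound the expected errors in near rounds by $(\frac K2+o(1))P$.

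For the version with memory, fix a center $c$ with label $y$, and a label $j\ne y$. Among the near rounds at $c$, only the first one that predicts $j$ or $y$ can predict $j$. Given that a near round predicts one of the two, it predicts $j$ with probability
$$\frac{\lambda_j}{1+\lambda_j}\le\min\Big\{\frac12,\frac\rho{\sigma_j(c)}\Big\}.$$
The right side is determined when $c$ is created, so it bounds the conditional expected number of these errors. The centers are $\gamma$-separated, and Lemma 6 bounds the total by $(\frac K4+o(1))P$. Lemma 3 supplies the matching lower bounds. □

## 4 Pairwise Halving: Handling Many Classes

We now prove the upper bounds of Theorem 2, with constants independent of $K$. When $K>1/\gamma$, many thin classes can pass within $\gamma$ of the same point, at scales that no finite grid resolves. We rank these classes by running a separate halving algorithm [6] for each pair.

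**Definition 2** (forecaster)**.** *A forecaster receives a $\gamma$-separated sequence with full information. For each point it outputs a distribution $q$ on $[K]$, and it suffers loss $1/q(y)-1$.*

A forecaster yields an ignorant learner. If a stored point is at distance less than $\gamma$, predict its label. Otherwise sample from the forecast given the stored sequence, and store the example if the prediction is correct. By (1), the expected number of errors is at most the forecaster's worst-case total loss.

The stored sequence has length $n=O(\gamma^{-d})$, so the uniform forecaster gives $M_{\rm ign}=O(K\gamma^{-d})$. We may therefore assume $K\le\gamma^{-d}$.

**Definition 3** (sketch)**.** *Divide $[-2,2]^d$ into $O(\gamma^{-d})$ equal cubes of diameter at most $\gamma$, and let $E_j=D_j\cap(-2,2)^d$. The sketch of $W$ records which open cubes each $E_j$ meets, and the sign of every difference $W_{ae}-W_{be}$.*

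**Lemma 7.** *Suppose a forecaster that is told the sketch has total loss at most $L$. Then*
$$M_{\rm ign}=O\big(L+A+(K+1/\gamma)K\ln\tfrac1\gamma\big).$$

*Proof.* Whether $E_j$ meets an open cube is the feasibility of $K-1+2d$ strict linear inequalities. After homogenizing, their coefficient vectors span $\mathbb R^{d+1}$. By Gordan's theorem and Cramer's rule, feasibility is determined by the signs of their maximal minors.

So the sketch is determined by the signs of $\gamma^{-O(1)}$ polynomials of degree $O(1)$ in the $Kd$ entries of $W$. Any $m$ real polynomials of degree at most $D$ in $\ell$ variables take at most $(O(Dm))^\ell$ sign vectors [10]. The number $N$ of sketches thus satisfies $\ln N=O(K\ln\frac1\gamma)$.

Run one forecaster per sketch, letting it output the uniform distribution whenever its rule is undefined. Mix each forecast with the uniform distribution, giving the latter weight $\beta=\min\{\frac12,K\gamma\}$. All losses are now at most $K/\beta$, and the true sketch has total loss at most $2L+2\beta n$.

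For losses in $[0,1]$, Hedge with learning rate $1$ has total average loss at most $2(L^*+\ln N)$, where $L^*$ is the loss of the best expert [11]. Apply it to the losses divided by $K/\beta$, and output the weighted mean of the forecasts. Our loss is convex in $q$, so the total is at most $2(2L+2\beta n+\frac K\beta\ln N)$. □

For $K\le1/\gamma$ this already suffices. Forecast uniformly over the classes that meet the cube containing $x$. If a wrong class $j$ is included, then $x$ is within $\gamma$ of $\partial E_j$. By (F1), $L=O(K\gamma^{1-d})$. Since $d\ge3$, Lemma 7 gives $M_{\rm ign}=O(A)$.

For $K>1/\gamma$ we need more definitions. All of them can be evaluated from the sketch and the past examples. Discard the empty classes. Let $\tilde E_j$ be the closed convex hull of the cubes that $E_j$ meets, so that $E_j\subset\tilde E_j\subset\overline{E_j}+\gamma B^d$.

Call $j$ *thin* if $\tilde E_j$ lies in a slab of width $3\gamma$. For a thin class, fix a coordinate in which the unit normal of the slab has magnitude at least $1/\sqrt d$, and call it the *axis* of $j$. Write $x=(z,h)$, where the *height* $h$ is that coordinate, and let $\Pi(x)=z$. We say that $z$ is *deep* for $j$ if $B(z,2\gamma)\subset\Pi(\tilde E_j)$. Comparing support functions shows that $B(z,\gamma)\subset\Pi(E_j)$ in that case.

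Each thin class builds a *frame* from its own examples. The first example joins the frame. A later one joins if its $z$ is farther than $\gamma$ from the affine hull of the projected frame. The frame is *complete* when it has $d$ points.

**Definition 4** (exceptional and active classes)**.** *Class $j$ is exceptional at $x$ if $x\in\tilde E_j$ and one of the following holds:*

* *$j$ is not thin;*
* *$j$ is thin and $z$ is not deep for $j$;*
* *$j$ is thin, its frame is incomplete, and $z$ is within $\gamma$ of the affine hull of the projected frame.*

*Class $j$ is active at $x$ if it is thin, its frame is complete, and $z$ is deep for $j$.*

The true label is always exceptional or active, except for the at most $dK$ examples that join a frame.

**Lemma 8.** *Summed over the sequence, the number of exceptional classes is $O(\gamma^{-d}+K\gamma^{2-d})$.*

*Proof.* Place disjoint balls of radius $\gamma/2$ at the points. If $j$ is not thin, every width of $E_j$ exceeds $\gamma$. By John's theorem, $E_j$ contains a ball of radius $\gamma/(2d)$. Hence $\mathrm{vol}(E_j+2\gamma B^d)=O(\mathrm{vol}(E_j))$, and $\tilde E_j$ contains $O(\mathrm{vol}(E_j)\gamma^{-d})$ points. The $E_j$ are disjoint, so these classes contribute $O(\gamma^{-d})$ in total.

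If $j$ is thin, its exceptional points project to within $2\gamma$ of either $\partial\Pi(\tilde E_j)$ or one fixed hyperplane of $\mathbb R^{d-1}$. Here we use that the incomplete frames are nested. By (F1), their balls project into a set of volume $O(\gamma)$. The balls also lie in a slab of thickness $O(\gamma)$ along the axis. They thus fill volume $O(\gamma^2)$, and there are $O(\gamma^{2-d})$ of them. □

Fix an axis. Each active class $j$ with this axis meets the line above $z$ in a nonempty interval of heights $(\ell_j(z),t_j(z))$. These intervals are disjoint, and the signs in the sketch give their order. For two such classes, with $a$ below $b$, a *claim* is one of four statements about the current label $y$:

1. $y\ne a$.
2. $y\ne b$.
3. $y$ is not one of the active classes below $a$.
4. $y$ is not one of the active classes above $b$.

**Lemma 9.** *For each pair $a,b$ with a common axis, there is an online rule that makes a claim whenever both are active, and that makes $O(\ln\frac1\gamma)$ false claims in total.*

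*Proof.* We construct $\gamma^{-O(1)}$ rules, one of which is never wrong. Following the plurality of the rules that have not yet erred then proves the lemma, because each false claim removes at least a quarter of them.

*Two estimates.* For an affine function $f$ on $\mathbb R^{d-1}$, let $\|f\|$ be the maximum of $|f|$ on $[-2,2]^{d-1}$. A complete frame projects to a simplex of volume at least $\gamma^{d-1}/(d-1)!$. Barycentric coordinates therefore give, for a suitable $\Lambda=O(\gamma^{1-d})$ with $\Lambda\ge1$,
$$\max_{\text{frame}}|f|\ge\|f\|/\Lambda.\tag2$$

Assume the pair is active at some step. The hyperplane $(Wx)_a=(Wx)_b$ is then a graph $h=g(z)$, with $E_a$ below it and $E_b$ above it. Call any number in $[\ell_a(z),t_b(z)]$ a *divider* at $z$. Given a divider, we can make a true claim: claim 3 if $h$ is at least the divider, and claim 4 otherwise.

The functions $g-\ell_a$ and $t_b-g$ are nonnegative and concave on $\Pi(E_a)$ and $\Pi(E_b)$, respectively. At a deep point, such a function is at least $\Omega(\gamma)$ times its supremum. After enlarging $\Lambda$ by a constant factor, we obtain the following.

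> (∗) Suppose some $(z',h')\in E_b$ has $h'-g(z')\ge\tau$. Then, at every $z$ that is deep for both classes, all of $[g(z),g(z)+\tau/\Lambda]$ consists of dividers. The symmetric statement holds for $E_a$.

*The rules.* Let $r$ be the affine function that interpolates the frame of $b$. Put $\epsilon=1/(8\Lambda^2)$, and let $Q$ be an $\epsilon$-net, containing $0$, of the affine functions of norm at most $2/\epsilon$. A rule is a triple $(q_0,q_1,i)$, where $q_0,q_1\in Q$ and $i$ is a position in the sequence or $\infty$. There are $\gamma^{-O(1)}$ triples. A rule acts as follows.

* Before position $i$, it makes claim 2 if $q_0(z)>2\epsilon$ and claim 1 if $q_0(z)<-2\epsilon$. Otherwise it treats $r(z)$ as a divider.
* At position $i$, it makes claim 3.
* After position $i$, it treats $r(z)+\delta q_1(z)$ as a divider, where $\delta=|h_i-r(z_i)|$.

*A rule that is never wrong.* Let $f=g-r$ and $S=\|f\|$. If $S=0$, take $q_0=0$ and $i=\infty$. Otherwise choose $q_0$ within $\epsilon$ of $f/S$. Let $i$ be the first position whose label is $a$ or $b$ and whose point has $|h_i-r(z_i)|\ge\epsilon S$, with $i=\infty$ if there is none. By (2), the frame of $b$ contains a point with $h-g(z)\ge S/\Lambda$.

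Consider an active step before position $i$. Every point of the frame of $a$ has $|h-r(z)|<\epsilon S$. By (2), one of them has $g(z)-h\ge S/\Lambda-\epsilon S\ge S/(2\Lambda)$. By (∗), every number within $4\epsilon S$ of $g(z)$ is a divider. There are three cases.

* If $|q_0(z)|\le2\epsilon$, then $|f(z)|\le3\epsilon S$, so $r(z)$ is a divider.
* If $q_0(z)>2\epsilon$, then $f(z)>\epsilon S$. The label $b$ would give $h-r(z)>\epsilon S$, contrary to the choice of $i$. So claim 2 is true.
* If $q_0(z)<-2\epsilon$, then claim 1 is true for the same reason.

At position $i$ the label is $a$ or $b$, so claim 3 is true.

It remains to choose $q_1$ when $i<\infty$. The $i$-th point has $|h_i-g(z_i)|\ge\delta-S$. Hence some point of $E_a\cup E_b$ has $|h-g(z)|\ge\max\{\delta-S,S/\Lambda\}\ge\delta/(2\Lambda)$. By (∗), for one fixed sign, all numbers between $g(z)$ and $g(z)\pm4\epsilon\delta$ are dividers. Since $\|f/\delta\|\le1/\epsilon$, we can choose $q_1\in Q$ within $\epsilon$ of $f/\delta\pm2\epsilon$. Then $r+\delta q_1$ always gives a divider. □

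**Algorithm 3:** Pairwise Halving, given the sketch

1. For each axis, collect the claims of all active pairs from Lemma 9. Let $v(j)$ be the number of claims that exclude the active class $j$. Rank the active classes by increasing $v(j)$.
2. Output the average of the following $2d+2$ distributions, replacing any with empty support by the first:
   * the uniform distribution on $[K]$;
   * the uniform distribution on the exceptional classes;
   * for each axis, the uniform distribution on the first four ranks;
   * for each axis, the distribution that gives rank $k$ probability proportional to $1/k$.
3. Observe the label. Update the frames and the pairwise rules.

**Lemma 10.** *An active class $j$ has rank at most $2v(j)+4$.*

*Proof.* Let $U$ be the set of active classes on this axis that are excluded by at most $v(j)$ claims, and let $m=|U|$. We may assume $m\ge4$. Remove the lowest and the highest class of $U$. Every pair of the remaining classes makes a claim that excludes a member of $U$: either one of the pair, or one of the two removed classes. Thus $\binom{m-2}2\le m\,v(j)$, which gives $m<2v(j)+5$. □

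*Proof of Theorem 2.* Let $1/\gamma<K\le\gamma^{-d}$. We bound the loss of Algorithm 3 in three cases.

* An example that joins a frame costs $O(K)$. These cost $O(K^2)$ in total.
* An example whose label is exceptional costs $O(1)$ times the number of exceptional classes. Lemma 8 bounds the total.
* An example whose label $y$ is active costs $O(1+v(y)\ln K)$, by Lemma 10. Every claim counted by $v(y)$ is false, so Lemma 9 gives $\sum v(y)=O(K^2\ln\frac1\gamma)$.

Therefore $L=O(\gamma^{-d}+K\gamma^{2-d}+K^2\ln^2\frac1\gamma)$, and Lemma 7 gives the same bound for $M_{\rm ign}$. Together with the case $K\le1/\gamma$ and the bound $O(K\gamma^{-d})$, this proves the upper bound on $M_{\rm ign}$.

With full information, a learner can store every example that has no stored point at distance less than $\gamma$. It errs $O(\gamma^{-d})$ times. For $K\le1/\gamma$ we also have $M_{\rm full}\le M_{\rm ign}=O(A)$. So $M_{\rm full}=O(A)$ for all $K$. The lower bounds were proved in Section 2. □

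**Discussion.** The learner of this section averages over all sketches, so unlike Algorithm 2 it takes time exponential in $K$. We do not know whether Theorem 2 can be attained in polynomial time, or whether its factor $\ln^2\frac1\gamma$ can be removed. Both theorems concern randomized learners in a fixed dimension.
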